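# Quantity versus Quality in Learning via Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that learns computable functions by asking questions has two resources: the number of its queries and the language in which they are written. Lee showed that a richer language cannot make up for fewer queries. We settle the opposite trade for a class of languages that includes $[<]$, Presburger arithmetic, and Presburger arithmetic with the powers of a fixed base. Let $L'$ be in this class and let $L$ be any first order query language. Then $k\ge1$ queries in $L$ can be replaced by $m$ queries in $L'$ if and only if $k\le m$ and every symbol of $L$ is definable in $L'$. This holds even when $m$ is infinite, so the learning power of such a language determines the language up to definability. We also find the exact team size that compensates for a loss of either resource. The classification fails for the decidable languages $[+,V_2]$ and $[Succ,<]^2$.

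## 1 Introduction

A *concept* is a set of computable functions from $\mathbb N$ to $\mathbb N$. A learner reads the values of a function $f$ from the concept and conjectures programs. It $EX$-learns $f$ if its conjectures converge to a program for $f$ [Gol67]. It $BC$-learns $f$ if from some point on they all compute $f$. Gasarch and Smith [GS92] allowed the learner to ask a teacher whether $f$ satisfies sentences of a language $L$. Lee [Lee05] made the number of questions a second parameter. We write $QEX(L)\langle k\rangle$ for the family of concepts learnable with $k$ questions in $L$.

The basic problem is to determine how this family depends on $L$ and $k$. Lee proved that $k+1$ queries in one language can never be replaced by $k$ queries in another. The dependence on $L$ has been studied for particular languages. Queries in $[+,\times]$ suffice to learn all computable functions [GS92]. Queries in $[+,<]$ do not [GPS92], even with a predicate $POW_d$ for the powers of $d$ [GH02]. The languages $[Succ]$, $[<]$ and $[+,<]$ have different learning power, and Stephan [Ste98] extended these separations to learners with oracles. We know of no earlier criterion that compares a given language, such as $[+,<]$, with an arbitrary one.

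We give such a criterion for *tame* and *strongly tame* languages (Section 2.2). Every first order language named in [Lee05], except $[+,\times]$, is strongly tame. The results answer the following questions.

- *Can many weak queries replace one strong query?* They cannot. If a computable relation $R$ is not definable in a strongly tame language $L'$, then one query in $[R]$ learns a concept that infinitely many queries in $L'$ do not learn. The inference types are ordered exactly as the pairs (language, number of queries) are (Theorem 3.1).
- *Does learning power determine the language?* Among strongly tame languages it does, up to definability. Moreover, every proper first order extension of Presburger arithmetic increases its learning power (Corollary 3.11).
- *How many extra learners make up for a weaker teacher?* We determine the exact number (Theorem 4.1). If a symbol of $L$ is not definable in $L'$, then simulating $k$ queries in $L$ takes a team of $2^k$ learners, however many queries in $L'$ they ask.
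- *Is decidability of $L'$ enough?* It is not. In Büchi arithmetic and in $[Succ,<]^2$, unlimited queries can replace a query about an undefinable predicate (Theorem 5.1).

Sparse sets were used to neutralize queries in [GPS92], and operators that transfer passive separations to query inference come from [GL08]. Here the operator must also carry information that one language can read and the other cannot, for an arbitrary undefinable relation.

The main tool is a quantifier elimination theorem for sparse sequences. Its closest relatives are the theorems on naming an indiscernible sequence due to Baldwin and Benedikt [BB00] and Chernikov and Simon [CS15]. Those assume that the structure is saturated over the sequence. We need a computable sequence inside $\mathbb N$, and we replace saturation by a Helly property (Lemma 3.7). The use of such a property to eliminate quantifiers follows Casanovas and Ziegler [CZ01].

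## 2 Notation and Basic Definitions

We fix an acceptable numbering $\{\varphi_e\}$ of the partial computable functions. **COMP** is the set of total computable functions and $K$ is the halting set. For a tuple, $\bar z\le u$ means that every entry is at most $u$.

### 2.1 Query Languages and Inference Models

Outside Section 5, a *query language* is first order. It has equality, a constant for each number, a symbol $\mathcal F$ for the target function, and finitely many extra symbols with computable interpretations. It is denoted by the list of its extra symbols. A *query* is a sentence of the language.

The words *formula* and *definable* refer to expressions without $\mathcal F$. A language is *decidable* if the truth of its sentences without $\mathcal F$ is decidable. We write $L\preceq L'$ if every extra symbol of $L$ is definable in $L'$.

Throughout, $\mathcal I$ is $EX$ or $BC$. A *budget* is an element of the order
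$$0<1<2<\cdots<*<\infty .$$
A concept is in $Q\mathcal I(L)\langle k\rangle$ if one machine $\mathcal I$-learns each of its members from data and at most $k$ queries in $L$. The budget $*$ allows finitely many queries on each function. The budget $\infty$ is no restriction, and gives the type $Q\mathcal I(L)$ of [GS92]. For an inference type $\mathcal X$, the team type $[1,a]\mathcal X$ consists of the unions of $a$ members of $\mathcal X$.

**Fact 2.1** [Smi82] If $b<n$, then $[1,n]EX\not\subseteq[1,b]BC$. In particular $\mathbf{COMP}\notin BC$.

A learner that can decide $K$ does $EX$-learn **COMP**, by conjecturing the least program that agrees with the data so far.

### 2.2 Tame Languages

An *$r$-type* is an ultrafilter $p$ on the definable subsets of $\mathbb N^r$. For a formula $\phi(\bar x,\bar z)$, put
$$p[\phi]=\{\bar z:\ \{\bar x:\phi(\bar x,\bar z)\}\in p\}.$$
As $p$ varies, these are exactly the pointwise limits of the sets $\{\bar z:\phi(\bar a,\bar z)\}$.

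**Definition 2.2** A language is *tame* if

- (T1) it is decidable;
- (T2) for each $\phi$, the family of sets $\{\bar z:\phi(\bar a,\bar z)\}$ has finite VC dimension;
- (T3) every set $p[\phi]$ is definable.

It is *strongly tame* if in addition

- (T4) it remains decidable when $<$ is added, and for each type $p$ there is an algorithm that, given $\phi$, lists finitely many formulas one of which defines $p[\phi]$.

**Proposition 2.3**

a) Every decidable language with a stable theory is tame.

b) $[\emptyset]$, $[Succ]$, $[+,<]$ and $[+,<,POW_d]$ are strongly tame.

c) Every decidable language $[<,P_1,\dots,P_n]$ with unary predicates $P_i$ is strongly tame. By [ER66] this includes $[<]$ and its extensions by $POW_d$, by the $d$-th powers, or by the factorials.

**Proof:** a) Stable theories satisfy (T2), and all their types are definable [She90].

For the other parts, realize $p$ by a tuple $\bar a$ in an elementary extension.

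b) The first two languages are stable and eliminate quantifiers. An equation linking a nonstandard entry of $\bar a$ with a standard number is false, and an equation within $\bar a$ has two possible truth values. This gives (T3) and (T4).

The language $[+,<,POW_d]$ is decidable. Each of its formulas is effectively equivalent to one of the form $(\exists\bar w\in POW_d)\,\theta(\bar x,\bar w,\bar z)$, where $\theta$ is a boolean combination of linear inequalities and congruences [Sem80]. It satisfies (T2) by [LP20]. The same holds for $[+,<]$, with $\bar w$ empty.

Let $E$ be the additive group generated by the nonstandard powers of $d$; for $[+,<]$ let $E=0$. Its elements are divisible by every standard power of $d$, so $E\cap\mathbb Z=0$. The integer linear forms $\lambda$ with $\lambda(\bar a)\in\mathbb Z\oplus E$ form a subgroup of $\mathbb Z^r$, and the $\mathbb Z$-component of $\lambda(\bar a)$ is a homomorphism on it. The subgroup is finitely generated, so both are computable.

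Split $\bar w$ into a standard part $\bar w'$ and a nonstandard part, and fix values for the latter. An inequality of $\theta$ now reads $\lambda(\bar a)+e\le\lambda'(\bar w',\bar z)$, with $e\in E$ and $\lambda'$ affine. Its left side is either infinite or the integer just computed. A congruence depends only on the residue of its left side. So on standard arguments $\theta$ agrees with a member $\theta'$ of a computable finite list, and the list is independent of the values fixed. Hence $p[\phi]$ is a union of some of the finitely many sets defined by $(\exists\bar w'\in POW_d)\,\theta'$.

c) Colored linear orders satisfy (T2) [Sim15]. For the rest we use McNaughton's merging relation [McN66]. Let $\phi$ have quantifier rank $q$. Put $u\sim u'$ if for some $v>u,u'$ the colored intervals $(u,v]$ and $(u',v]$ satisfy the same sentences of rank $q$. The same then holds for all larger $v$, so $\sim$ is a definable equivalence relation with finitely many classes. By decidability we can compute representatives.

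Let $t$ bound the standard entries of $\bar a$ and the constants of $\phi$, and put $u=\max(t,\bar z)$. Equivalence up to rank $q$ is preserved by concatenation. So the truth of $\phi(\bar a,\bar z)$ depends only on the class of $u$ and on the rank $q$ theory of $[0,u]$ with the standard parameters marked. Hence $p[\phi]$ is a union of cells of a finite definable partition that we can compute. ■

## 3 Main Results

**Theorem 3.1** Let $L$ be any query language, and let $k\ne0$ and $m$ be budgets. Suppose that $L'$ is strongly tame, or that $L'$ is tame and $m\in\mathbb N$. Then
$$Q\mathcal I(L)\langle k\rangle\subseteq Q\mathcal I(L')\langle m\rangle\quad\Longleftrightarrow\quad k\le m\ \text{ and }\ L\preceq L'.$$

For the main separation we build functions out of a sparse sequence of tuples. We keep the freedom to put tuples inside or outside a relation $R$ that $L$ can express. These choices record the mind changes of a team of passive learners, and we show that they affect no query in $L'$.

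In Sections 3.1 and 3.2, the language $L'$ is tame, and formulas and types are those of $L'$.

### 3.1 Schedules

A type is *free* if it contains no set of the form $\{x_i=d\}$, and none of the form $\{x_i=x_j\}$ with $i\ne j$.

**Definition 3.2** A *schedule* is a sequence $q_1,q_2,\dots$ of free $r$-types such that, for each $\phi$, the map $i\mapsto q_i[\phi]$ has an odd period. It is *computable* if such a period and definitions of the sets $q_i[\phi]$ can be computed from $\phi$.

**Lemma 3.3** Suppose $L\not\preceq L'$. There are $r\ge2$, a computable relation $R\subseteq\mathbb N^r$ definable in $L$, a schedule $(q_i)$ and a type $q$ such that:

a) every member of every $q_i$ contains a tuple outside $R$;

b) every member of $q$ contains a tuple in $R$;

c) for every finite set $\Delta$ of formulas there is an $i$ with $q_i[\phi]=q[\phi]$ for all $\phi\in\Delta$.

If $L'$ is strongly tame, the schedule can be taken computable.

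**Proof:** Replace the functions of $L$ by their graphs. Consider the relations obtained from extra symbols of $L$ by fixing or identifying arguments. Among those not definable in $L'$, let $R_0$ have least arity.

Some type $p$ has the property that all its members meet both $R_0$ and its complement. Otherwise, by compactness, finitely many definable sets, each inside or disjoint from $R_0$, would cover all tuples, and $R_0$ would be definable. By minimality of the arity, $R_0$ is definable on each set $\{x_i=d\}$ or $\{x_i=x_j\}$. So $p$ is free.

We first find a schedule $(p_i)$ that satisfies c) for $p$. If computability is not required, take $p_i=p$. Otherwise enumerate the formulas as $\phi_1,\phi_2,\dots$. A *label of level $n$* is a list of formulas $\delta_1,\dots,\delta_n$ that define $p'[\phi_1],\dots,p'[\phi_n]$ for some free type $p'$. Equivalently, for every $u$ there is an $\bar x$ with distinct entries above $u$ such that
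$$\phi_j(\bar x,\bar z)\leftrightarrow\delta_j(\bar z)\qquad(j\le n,\ \bar z\le u).$$
This is decidable by (T4).

We compute finite sets $\Lambda_n$ of labels, starting with the empty label. Put into $\Lambda_{n+1}$ every label that extends a member of $\Lambda_n$ by one of the listed candidates for $p[\phi_{n+1}]$. Also put in one extension of each member of $\Lambda_n$. Such an extension exists by (T3) and is found by search. Each $\Lambda_n$ then contains a label of $p$.

Assign the members of $\Lambda_n$ to the residue classes modulo an odd number $N_n$, with $N_0=1$, as follows. Choose an odd $w\ge|\Lambda_{n+1}|$ and put $N_{n+1}=wN_n$. Give the $w$ subclasses of each old class the extensions of its label in $\Lambda_{n+1}$, using each at least once. The chain of labels assigned to $i$ determines a free type $p_i$, by compactness. This is the required computable schedule.

For a definable set $S$ of pairs of tuples, write $S_{\bar a}=\{\bar b:(\bar a,\bar b)\in S\}$. For a type $p'$, define $p'\otimes p'$ by
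$$S\in p'\otimes p'\iff S^{p'}:=\{\bar a:S_{\bar a}\in p'\}\in p' .$$
Put $q_i=p_i\otimes p_i$ and $q=p\otimes p$. These types are free. A definition of $q_i[\phi]$ comes from applying two definitions for $p_i$ in succession. So odd periodicity, computability and c) carry over.

Let $R(\bar a,\bar b)$ say that exactly one of $\bar a,\bar b$ is in $R_0$. For b), given $S\in q$, choose $\bar a\in S^p\cap R_0$ and $\bar b\in S_{\bar a}-R_0$. For a), given $S\in q_i$, choose
$$\bar a_1\in S^{p_i},\qquad \bar a_2\in S^{p_i}\cap S_{\bar a_1},\qquad \bar a_3\in S_{\bar a_1}\cap S_{\bar a_2}.$$
All three pairs $(\bar a_u,\bar a_v)$ with $u<v$ lie in $S$, and one of them lies outside $R$. ■

### 3.2 Sparse Sequences

Fix a schedule. We call an $r$-tuple a *block*. A *sequence* is a list of blocks $c_i$ indexed by an interval of positive integers. We write $\mu_t$ for the largest number in its blocks of index at most $t$, or $0$ if there are none. For $\bar\imath=(i_1,\dots,i_\ell)$ we write $c_{\bar\imath}=(c_{i_1},\dots,c_{i_\ell})$.

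**Definition 3.4** A *rule* is a pair $(\Delta,h)$. Here $\Delta$ is a finite set of formulas $\phi(\bar x,\bar z)$ that includes the equations $x_i=z$ and $x_i=x_j$, and $h$ is a nondecreasing computable function with $h(u)\ge u$. A sequence *obeys* the rule if, for each of its indices $i$,
$$\phi(c_i,\bar z)\iff\bar z\in q_i[\phi]\qquad(\phi\in\Delta,\ \bar z\le h(\mu_{i-1})).\tag{1}$$
It obeys the rule *beyond $s$* if (1) holds for $i>s$.

The blocks that satisfy (1) form a member of $q_i$, so a sequence can always be continued. Their entries are distinct and exceed $h(\mu_{i-1})$. For a fixed rule, (1) involves finitely many definable sets and is decidable. Two rules are combined by taking the union of the sets and the maximum of the functions.

If the schedule is computable, then all constructions in this subsection are uniformly effective. Note here that VC dimensions can be computed, by (T1) and (T2).

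Let $\psi(\bar z,x_1,\dots,x_\ell)$ be a formula in which the $x_j$ range over blocks. Given a tuple $\bar\imath$ of indices and a number $t$, we form the *reduction* $\psi^{\bar\imath,t}$. First identify the variables whose indices are equal and greater than $t$. Then eliminate the variables with indices greater than $t$, from the largest index down. At index $i$, the current formula $\phi$ is replaced by a fixed definition of $q_i[\phi]$, chosen periodically in $i$. Eliminated variables are kept as dummies.

There are finitely many reductions of $\psi$. Which one arises depends only on the order type of $(\bar\imath,t)$ and on the residues of $\bar\imath$ modulo a fixed number. Repeated use of (1) gives the following.

**Fact 3.5** Suppose $\Delta$ contains all formulas met in forming the reductions of $\psi$, and the sequence obeys $(\Delta,h)$. Then
$$\psi(\bar z,c_{\bar\imath})\iff\psi^{\bar\imath,t}(\bar z,c_{\bar\imath})\qquad(\bar z\le h(\mu_t)).$$
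In particular, if $\bar z$ is empty, the truth of $\psi(c_{\bar\imath})$ depends only on the order type of $\bar\imath$ and its residues modulo a fixed number.

We now consider parameters of arbitrary size. Let $\Psi$ be a finite set of formulas $\psi(\bar y,x_1,\dots,x_\ell)$, where $\ell\ge1$. The *trace* of $\bar y$ is the map
$$\bar\imath\mapsto\{\psi\in\Psi:\psi(\bar y,c_{\bar\imath})\}.$$

Fix a modulus $N$. A *move* is a pair of tuples of indices, where the second arises from the first by replacing all occurrences of some $i$ by $i'>i$. We require that $i'\equiv i\pmod N$ and that no other entry lies in $[i,i']$. This interval is the *span* of the move.

A *jump* of a map $T$ on tuples is a move on whose two members $T$ differs. A set $Z$ *controls* $T$ if $T(\bar\imath)$ depends only on the order type of $\bar\imath$ over $Z$ and the residues of $\bar\imath$ modulo $N$.

Two tuples with the same order type and residues are connected by moves. To see this, raise each of them to their coordinatewise maximum, treating the largest entry first. Every span that occurs lies between corresponding entries of the two tuples. Hence $Z$ controls $T$ if and only if it meets the span of every jump.

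If $T$ has no $\beta+1$ jumps with disjoint spans, then it is controlled by at most $\beta$ indices. These are found by repeatedly taking the least right endpoint of a span not yet met.

The next lemma is a finite version of the shrinking of indiscernibles [BB00, Sim15], and we adapt the standard argument.

**Lemma 3.6** For every $\Psi$ there are $\beta$, $N$ and $\Delta$ such that, on any sequence obeying $(\Delta,\mathrm{id})$, every trace is controlled modulo $N$ by at most $\beta$ indices.

**Proof:** It suffices to treat one formula $\psi$, since we can take unions of controlling sets. Let $d$ be the VC dimension of the family it defines as $\bar y$ varies. Take $N$ and $\Delta$ from Fact 3.5 for the formulas
$$\exists\bar y\ \bigwedge_{j=0}^{d}\pm\,\psi(\bar y,\bar x_j),$$
with all choices of signs.

Suppose a trace has $(2\ell-1)d+1$ jumps with disjoint spans. Join two of them if an unmoved entry of one lies in the span of the other. Any $v$ vertices of this graph span at most $(\ell-1)v$ edges. So the graph is $(2\ell-1)$-colorable and has $d+1$ pairwise unjoined vertices.

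Choose one member from each of these $d+1$ jumps. All choices give the same order type and residues overall. Every sign pattern is realized by $\bar y$ on some choice. By Fact 3.5, every sign pattern is then realized on one fixed choice. This shatters $d+1$ points, a contradiction. ■

In the next lemma the parameters are $(z,\bar y)$. With $\bar y$ fixed, we say that $z$ *matches* a map $\pi$ on a set $U$ of indices if the trace of $(z,\bar y)$ agrees with $\pi$ on $U^\ell$.

**Lemma 3.7** For every $\Psi$ there are a number $D$ and a rule with the following property. Let $(c_i)_{i\in F}$ be a finite sequence that obeys the rule, fix $\bar y$, and let $\pi:F^\ell\to2^\Psi$. If $\pi$ is matched on every subset of $F$ of size at most $D$, then it is matched on $F$.

**Proof:** We show that a counterexample would let us create jumps one at a time, until there are more than Lemma 3.6 allows.

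*The constants.* Let $\beta$ and $N$ be given by Lemma 3.6 for $\Psi$. Moves and jumps are taken modulo $N$. Put $D_{\beta+1}=1$, and proceed as follows for $j=\beta,\dots,0$.

Let $\Phi_j$ be the following finite set of formulas. Their parameters are $\bar y$ and $j$ pairs of $\ell$-tuples of blocks. Their block variables are $u_1,\dots,u_{D_{j+1}}$ and two $\ell$-tuples $\bar x,\bar x'$. For each prescription of $\Psi$-values on the $\ell$-tuples from $\bar u$, one formula says:

> There is a $z$ for which the $\Psi$-values at $(z,\bar y)$ are as prescribed on $\bar u$, differ on $\bar x$ and $\bar x'$, and differ on the two members of each of the $j$ pairs.

Let $\beta_j$ and $N_j$ be given by Lemma 3.6 for $\Phi_j$, with $N\mid N_j$. Put
$$G_j=N_j(D_{j+1}+\ell),\qquad H_j=2(\ell+1)G_j,\qquad D_j=(H_j+1)(2+\beta+2\beta_j+2j).$$
Finally let $D=\max\{D_0,(\beta+1)(\ell+1)\}$.

*The rule.* Let $\Delta$ be the union of the sets supplied by these uses of Lemma 3.6. Let $N^*$ be a common multiple of all the $N_j$ and of the periods of the formulas in $\Delta$.

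Choose $h$ so large that, after any stretch of blocks with largest number $u$, one can place $(\ell+1)N^*$ further blocks with entries at most $h(u)$ while obeying $(\Delta,\mathrm{id})$. Only the residue of the starting index modulo $N^*$ matters, so such an $h$ is computable. The rule is $(\Delta,h)$.

Insert $(\ell+1)N^*$ blocks in this way between each two consecutive blocks of the given sequence. We call the index set of each inserted stretch a *gap*. Renumber the old index $i$ as $((\ell+1)N^*+1)i$, which preserves residues modulo $N^*$. We still write $F$ for the set of old indices. The enlarged sequence obeys $(\Delta,\mathrm{id})$.

Assume that $\pi$ is matched on all sets of size at most $D$, but not on $F$. Any $\beta+1$ jumps of $\pi$ involve at most $D$ indices, so they are jumps of a trace. Their spans therefore cannot be pairwise disjoint. Hence $\pi$ is controlled by a set $Z_\pi\subseteq F$ of size at most $\beta$.

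**Claim.** For $0\le j\le\beta+1$, the enlarged sequence has $j$ moves, with spans in $j$ different gaps, such that the following holds. For every $U\subseteq F$ with $|U|\le D_j$, some $z$ matches $\pi$ on $U$ and has all $j$ moves as jumps of its trace.

For $j=0$ this is our assumption. For $j=\beta+1$ it contradicts Lemma 3.6. It remains to pass from $j$ to $j+1$.

*Choosing a test set.* Take $\bar y$ and the blocks of the $j$ moves as parameters for $\Phi_j$. Their trace is controlled modulo $N_j$ by a set $Z$ of at most $\beta_j$ indices. Let $W\subseteq F$ consist of the ends of $F$, the set $Z_\pi$, the set $Z\cap F$, and the two indices bordering each gap that contains an element of $Z$ or one of the $j$ spans. Then $|W|\le2+\beta+2\beta_j+2j$.

A *piece* is an open interval between consecutive elements of $W$. It is *long* if it contains more than $H_j$ elements of $F$. A long piece starts with a whole gap, and it avoids $Z$, $Z_\pi$ and the $j$ spans.

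Let $U$ consist of $W$ and the last $H_j$ elements of $F$ in each piece, or all of them if there are fewer. Then $|U|\le D_j$. Take the $z$ that the claim supplies for $U$, and let $T$ be its trace. By assumption, $T(\bar\imath)\ne\pi(\bar\imath)$ for some $\bar\imath\in F^\ell$.

*Finding a new jump.* In each long piece, divide the last $H_j$ elements of $F$ into $\ell+1$ runs of length $2G_j$. Choose a run that contains no entry of $\bar\imath$, and call its left and right halves $A$ and $B$. Consecutive elements of $F$ have consecutive residues. So any set of at most $D_{j+1}+\ell$ indices can be mapped into $A$, or into $B$, preserving order and residues modulo $N_j$. All the shifts below preserve these data.

In each long piece, shift the entries of $\bar\imath$ that lie left of $A$ into $A$. The result $\bar\imath'$ is in $U^\ell$, and
$$T(\bar\imath')=\pi(\bar\imath')=\pi(\bar\imath)\ne T(\bar\imath).$$
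Connecting $\bar\imath$ to $\bar\imath'$ by moves gives a jump $\tau$ of $T$. Its span lies in a long piece, to the left of $B$. None of its entries lies in any of the sets $B$.

In each long piece, shift the entries of $\tau$ that lie left of $B$ into the first gap of the piece. There is room, since $\tau$ involves at most $\ell+1$ indices. We obtain a move $\tau'$ whose span lies in a gap not used before.

*Checking the claim.* Let $U'\subseteq F$ with $1\le|U'|\le D_{j+1}$. In each long piece, shift the elements of $U'$ that lie in or to the left of $B$ into $B$. The result $U''$ is a subset of $U$.

The configurations $(U',\tau')$ and $(U'',\tau)$ have the same residues and the same order type over $Z\cup Z_\pi$. Indeed, within a long piece both consist of the shifted entries of the move, then the shifted elements of the set, and then the same unshifted indices to the right of $B$. Outside the long pieces they are identical.

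In particular, $\pi$ prescribes the same values on $U'$ as on $U''$. List these sets as tuples of length $D_{j+1}$, repeating entries if necessary. Our $z$ witnesses the corresponding formula of $\Phi_j$ at $(U'',\tau)$. Since $Z$ controls the trace for $\Phi_j$, that formula also holds at $(U',\tau')$. This proves the claim for $j+1$, with $\tau'$ as the new move. ■

Let $\mathcal J$ be a structure on the positive integers in which $<$ and the congruences are effectively definable. For an infinite sequence $c=(c_i)_{i\ge1}$, let $\mathcal B_c$ be the following two-sorted structure. Its *number* sort is $\mathbb N$ with the extra symbols and constants of $L'$. Its *index* sort is $\mathcal J$. It has $r$ functions that send an index $i$ to the entries of $c_i$.

**Lemma 3.8** For every sentence $\theta$ in this two-sorted language and every initial segment $c_1,\dots,c_s$, there are a rule and a sentence $\theta^*$ such that
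$$\mathcal B_c\models\theta\iff\mathcal J\models\theta^*$$
for all infinite continuations $c$ that obey the rule beyond $s$.

**Proof:** Treat the indices up to $s$ by finite case distinctions, and replace their blocks by constants. We may then assume that all index variables range above $s$, and work with the sequence $(c_i)_{i>s}$.

Call an expression *bounded* if it is built with connectives and index quantifiers from formulas of $\mathcal J$ and formulas $\psi(\bar y,c_{\bar\imath})$ with $\psi$ in $L'$. We show by induction that each two-sorted formula is equivalent to a bounded one on all sequences that obey a suitable rule. The only nontrivial case is $\exists z\,\Theta$, where $z$ is a number variable and $\Theta$ is bounded.

Let $\Psi$ be the set of formulas of $L'$ in $\Theta$, written with common variables $z,\bar y,x_1,\dots,x_\ell$. Let $\Psi^+$ consist of these formulas and their reductions. Traces and matching now refer to $\Psi^+$.

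Take a rule $(\Delta,h)$ that serves for Fact 3.5 applied to $\Psi$, and for Lemmas 3.6 and 3.7 applied to $\Psi^+$. Let $\beta,N,D$ be the resulting constants. Enlarge $h$ so that, for each $u$, every $z$ agrees with some $z'\le h(u)$ on all formulas of $\Psi^+$ whose other arguments are at most $u$. This can be done computably, by (T1).

A map $\pi$ into $2^{\Psi^+}$ that is controlled by $\beta$ indices is specified by those indices and one of finitely many tables. So we can quantify over such maps in the index sort. We claim that $\exists z\,\Theta$ holds if and only if some such $\pi$ satisfies the following.

1. $\Theta$ is true when the values of the formulas in $\Psi$ are read from $\pi$.
2. $\pi$ is matched on every set of at most $D$ indices.
3. For all sufficiently large $t$, all $\bar\imath$ and all $\psi\in\Psi$,
$$\psi\in\pi(\bar\imath)\iff\psi^{\bar\imath,t}\in\pi(\min(\bar\imath,t)),$$
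where the minimum is taken in each coordinate.

All three conditions are bounded. For the second, quantify over $D$ indices and distinguish the finitely many restrictions of $\pi$ to them. In each case the existence of a match is a formula of $L'$.

If $z$ is a witness, its trace satisfies the conditions, by Lemma 3.6 and Fact 3.5.

Conversely, let $\pi$ satisfy them. Choose $t$ as in 3, with $\bar y\le\mu_t$. By Lemma 3.7, some $z$ matches $\pi$ on $(s,t]$. By the choice of $h$ we may take $z\le h(\mu_t)$. For every $\bar\imath$ and every $\psi\in\Psi$ we then have
$$\psi(z,\bar y,c_{\bar\imath})\iff\psi^{\bar\imath,t}(z,\bar y,c_{\min(\bar\imath,t)})\iff\psi^{\bar\imath,t}\in\pi(\min(\bar\imath,t))\iff\psi\in\pi(\bar\imath).$$
So $z$ satisfies $\Theta$, by 1. This completes the induction.

In a bounded sentence, each formula of $L'$ has the form $\psi(c_{\bar\imath})$. After one more strengthening of the rule, Fact 3.5 replaces it by a condition on the order and residues of $\bar\imath$. The result is $\theta^*$. ■

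### 3.3 The Separating Concepts

Part b) of the next theorem, in the case $a=1$, is due to Lee [Lee05]. Counting the convergent members of a team and amalgamating their programs is a standard device; compare [Pit89].

**Theorem 3.9** Let $k\in\mathbb N$, $a\ge1$ and $1\le b<a2^k$.

a) If $L'$ and $m$ are as in Theorem 3.1 and $L\not\preceq L'$, then
$$[1,a]QEX(L)\langle k\rangle\not\subseteq[1,b]QBC(L')\langle m\rangle .$$

b) $[1,a]QEX([\emptyset])\langle k\rangle\not\subseteq[1,b]BC$.

**Proof:** Put $n=a2^k$. For a), take $R$ and a schedule from Lemma 3.3, computable if $L'$ is strongly tame.

*Construction of $\mathcal S$.* For $1\le j\le n+1$ and $e\in\mathbb N$, the *cell* $(j,e)$ is the set of odd multiples of $2^{(n+1)e+j-1}$. Its least element is its *head*. The cells partition the positive integers. Each cell meets every residue class with odd modulus infinitely often.

Call $c=(c_i)_{i\ge1}$ *proper* if the entries of each block are distinct, exceed $n+1$, and exceed all entries of earlier blocks. For proper $c$, define $f_c$ as follows.

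- Each entry of a block, except the last, is sent to the next entry.
- If $i$ is the head of cell $(j,e)$, the last entry of $c_i$ is sent to $j$.
- If $i$ is not a head, the last entry of $c_i$ is sent to the first entry of the block at the head of its cell.
- Every other number is sent to $0$.

One can compute $c$ from $f_c$. List the numbers with nonzero value in groups of $r$, and follow $f_c$ within each group.

An index $i$ is *marked* if it is not a head and $c_i\in R$. For $j\le n$, let $v_j$ be the least $e$ such that cell $(j,e)$ has no mark, or $\infty$ if there is no such $e$. Put $J=\{j\le n:v_j<\infty\}$ and
$$\mathcal S=\Big\{f_c:\ c\text{ is proper and }f_c=\bigcup_{j\in J}\varphi_{v_j}\Big\}.$$
Every member of $\mathcal S$ is computable and has $J\neq\emptyset$.

*$\mathcal S\in[1,a]QEX(L)\langle k\rangle$.* The equation $f_c^{\,r}(y)=j$ holds exactly when $y$ is the first entry of the head block of some cell $(j,e)$. For such $y$, the solutions of $f_c^{\,r}(x)=y$ are the first entries of the other blocks of that cell. So $v_j=\infty$ is expressed by the query
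$$\forall y\,\Big[\mathcal F^r(y)=j\to\exists x\,\big(\mathcal F^r(x)=y\wedge R(x,\mathcal F(x),\dots,\mathcal F^{r-1}(x))\big)\Big].\tag{2}$$
Every statement about $|J|$ is a boolean combination of these queries, and is therefore a single query in $L$.

Divide $\{1,\dots,n\}$ into $a$ sets of size $2^k$. Each team member assumes that $|J|$ lies in one of them and finds it with $k$ queries. It then approximates each $v_j$ from below, using the marks seen so far, and selects the $|J|$ smallest approximations. It conjectures a program that runs the selected programs in parallel and returns the first value obtained. For the member whose assumption is correct, this converges to a program for $f_c$.

*Conditions.* Suppose that a team of $b$ machines witnesses $\mathcal S\in[1,b]QBC(L')\langle m\rangle$. We derive $[1,n]EX\subseteq[1,b]BC$, contrary to Fact 2.1.

A *condition* is a finite initial segment of a proper sequence, called the *stem*, together with a rule that has $h(0)\ge n+1$. An infinite sequence *meets* the condition if it extends the stem and obeys the rule beyond it. Such a sequence is proper. We use two operations, each of which shrinks the set of sequences that meet the condition.

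**Mark.** Given a cell, lengthen the stem so that exactly one new mark appears, in that cell.

This is possible because the periods are odd. By Lemma 3.3 c), the cell has a non-head index $i$ beyond the stem at which $q_i$ agrees with $q$ on $\Delta$. Fill the places before $i$ with blocks outside $R$, using Lemma 3.3 a). Put a block in $R$ at $i$, using Lemma 3.3 b). All these blocks can be chosen to satisfy (1), and a suitable continuation can be found by search.

**Decide.** Given a query in $L'$, strengthen the rule so that the query has the same answer on $f_c$ for every $c$ that meets the condition.

To do this, take for $\mathcal J$ Büchi arithmetic $[+,V_2]$ on the positive integers, where $V_2(i)$ is the largest power of $2$ dividing $i$. It is decidable, and it defines the head of an index and the first coordinate of its cell [BHMV94]. So one formula defines $f_c$ in every $\mathcal B_c$, and Lemma 3.8 applies. If the schedule is computable, both the new rule and the answer can be computed.

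If $m\in\{*,\infty\}$, start with any condition.

If $m\in\mathbb N$, we first exhaust the team's queries. Stop any machine that tries to ask more than $m$, and interleave the $b$ runs. Suppose that the first $j$ queries and answers are the same for all sequences meeting the current condition. If some such sequence leads to another query, lengthen the stem along it until the stem determines all data read up to that query. Then apply Decide to the query.

After at most $bm$ rounds, we have a condition under which the team always receives one fixed finite list of answers and asks nothing more. Start with that condition. It need not be found effectively, since it is a fixed finite object.

*The operator $\Gamma$.* Let passive machines $M_1,\dots,M_n$ witness $\mathcal C\in[1,n]EX$. We define a computable operator that sends each total $g$ to a function $\Gamma(g)=f_c$. By the recursion theorem we may use an index for $\Gamma$. So from $e$ we can compute arbitrarily large indices of the partial function $\Gamma(\varphi_e)$, obtained by answering oracle calls with $\varphi_e$.

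For $j\le n$, initialize a counter $w_j$ above every $e$ for which cell $(j,e)$ has a mark in the starting stem.

**Stage $t$:**

1. If $m\in\{*,\infty\}$, apply Decide to the $t$-th query of $L'$ and record the answer.
2. Mark cell $(n+1,g(t))$.
3. For each $j\le n$, let $e$ be the conjecture of $M_j$ on $g(0),\dots,g(t)$. Replace $w_j$ by a larger index of $\Gamma(\varphi_e)$ if one of the following holds: $t=0$; the conjecture has just changed; or, for some $x\le t$, the computation $\varphi_e(x)$ halts within $t$ steps with a value other than $g(x)$.
4. For each $j\le n$ and each $e'<w_j$, mark cell $(j,e')$.

Every stage terminates, whatever index is supplied for $\Gamma$. The resulting sequence meets every condition used, and $v_j=\lim w_j$.

Let $g\in\mathcal C$. If $v_j$ is finite, then $M_j$ converges to some $e$ with $\varphi_e\subseteq g$. Hence $\varphi_{v_j}=\Gamma(\varphi_e)\subseteq\Gamma(g)$. If $M_j$ learns $g$, then $v_j$ is finite and equality holds. So $\Gamma(g)\in\mathcal S$.

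From the values of $g$, a passive machine can compute those of $\Gamma(g)$. It also knows all the teacher's answers, either from the fixed list or from step 1. So it can simulate any one of the $b$ query machines on $\Gamma(g)$.

Beyond the starting stem, the successive marks in the cells $(n+1,e)$ spell out $g$. Programs for $\Gamma(g)$ can therefore be converted effectively into programs for $g$. Thus $\mathcal C\in[1,b]BC$, and a) follows.

*Proof of b).* We make the marks visible without extra symbols. Take $r=1$ and $c_i=n+2i$, and allow any set of non-head indices to be marked. Define $f$ as before, except that $f(c_i+1)=c_i$ for each marked $i$. In place of (2) use
$$\forall y\,[\mathcal F(y)=j\to\exists x\ \mathcal F(\mathcal F(x))=y].$$
The definition of $\mathcal S$ and its learning algorithm are unchanged. The construction of $\Gamma$, now without rules or step 1, shows that $\mathcal S\in[1,b]BC$ would contradict Fact 2.1. ■

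It remains to separate the budgets $*$ and $\infty$. Lee [Lee05] states this separation for $[<]$ and sketches a reduction to finite teams. The proof below allows the number of queries to be unbounded over the concept.

**Theorem 3.10** If $L'$ is strongly tame, then $QEX([\emptyset])\langle\infty\rangle\not\subseteq QBC(L')\langle*\rangle$.

**Proof:** By (T2), $[+,\times]\not\preceq L'$. So Lemma 3.3 provides a relation and a computable schedule. We use cells and marks with $n=0$.

Let $k_0,k_1,\dots$ be a computable enumeration of $K$ without repetitions. Divide the indices into consecutive intervals of lengths $(k_t+1)!$. For proper $c$, let $f'_c$ permute the entries of the blocks of each interval in one cycle, in the order listed, and send all other numbers to $0$.

Then $x\in K$ if and only if $f'_c$ has a cycle of length $r\,(x+1)!$. This is a query in $[\emptyset]$. So the concept $\mathcal T$ of all computable functions $f'_c$ is in $QEX([\emptyset])\langle\infty\rangle$.

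Let $\mathcal J$ consist of the order, the congruences and the left endpoints of the intervals. One formula defines $f'_c$ in every $\mathcal B_c$. The theory of $\mathcal J$ is computable from $K$, by the contraction method of [ER66]. Indeed, a sentence translates into an $\omega$-automaton that reads
$$1\,0^{(k_0+1)!-1}\,1\,0^{(k_1+1)!-1}\cdots .$$
From its transition monoid we compute an $x_0$ such that replacing every $k_t\ge x_0$ by $x_0$ does not affect acceptance. Using $K$ we locate all $k_t<x_0$. The contracted word is then a known ultimately periodic word.

Define $\Gamma(g)=f'_c$ as follows. At stage $t$, adopt the rule that Lemma 3.8 gives for the $t$-th query, and mark cell $(1,g(t))$. This is computable, since the rule is found without evaluating $\theta^*$. So $\Gamma$ maps **COMP** into $\mathcal T$. From $g$ we can compute each $\theta^*$, and hence approximate each answer in the limit.

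Suppose a machine $BC$-learns $\mathcal T$ with finitely many queries on each function. A passive learner reruns it on $\Gamma(g)$ for longer and longer, using the current approximations. Eventually all the finitely many answers in the true run are correct. Converting the conjectures into programs for $g$ gives $\mathbf{COMP}\in BC$, a contradiction. ■

**Proof of Theorem 3.1:** If $k\le m$ and $L\preceq L'$, translate the queries.

If $L\not\preceq L'$, apply Theorem 3.9 a) with one query and $a=b=1$.

Suppose $k>m$ and $m\in\mathbb N$. Trying all lists of answers gives $QBC(L')\langle m\rangle\subseteq[1,2^m]BC$. Apply Theorem 3.9 b) with $m+1$ queries.

The remaining case, $k=\infty$ and $m=*$, is Theorem 3.10. ■

Every non-inclusion above was proved with $EX$ on the left and $BC$ on the right.

**Corollary 3.11**

a) Strongly tame languages $L$ and $L'$ satisfy $Q\mathcal I(L)=Q\mathcal I(L')$ if and only if they define the same relations.

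b) For a computable relation $R$, we have $QEX([R])\langle1\rangle\subseteq QBC([+,<])$ if and only if $R$ is definable in Presburger arithmetic.

c) For $d,e\ge2$, we have $Q\mathcal I([+,<,POW_d])\subseteq Q\mathcal I([+,<,POW_e])$ if and only if $d^u=e^v$ for some $u,v\ge1$.

**Proof:** Only c) needs comment. Suppose $d^u=e^v$. The powers of $e^v$ are the powers of $e$ congruent to $1$ modulo $e^v-1$. Their multiples by $1,d,\dots,d^{u-1}$ make up $POW_d$, which is therefore definable.

Conversely, every set definable in $[+,<,POW_e]$ is recognizable in base $e$. By Cobham's theorem, a set recognizable in two multiplicatively independent bases is ultimately periodic (see [BHMV94]). The set $POW_d$ is recognizable in base $d$ and is not ultimately periodic. ■

The theorem also applies to a natural kind of non-boolean query. A request for the least $x$ that satisfies a condition in $L'$ can be simulated by finitely many boolean queries. So for strongly tame $L'$, no number of such requests replaces one boolean query in a language $L\not\preceq L'$.

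## 4 Relationships with Team Inference

When an inclusion with finite $k$ fails, a larger team can restore it. We determine how large the team must be.

**Theorem 4.1** Let $L'$ and $m$ be as in Theorem 3.1. Let $L$ be any query language, $k\in\mathbb N$ and $a,b\ge1$. Then
$$[1,a]Q\mathcal I(L)\langle k\rangle\subseteq[1,b]Q\mathcal I(L')\langle m\rangle
\iff
b\ge\begin{cases}a\,2^{\,k-\min(k,m)}&\text{if }L\preceq L',\\[2pt] a\,2^{k}&\text{otherwise.}\end{cases}$$

**Proof:** A machine can dispense with its first $j$ queries if it is replaced by $2^j$ machines, one for each list of answers. If $L\preceq L'$, take $j=k-\min(k,m)$ and translate the remaining queries. Otherwise take $j=k$. This proves sufficiency.

For $L\not\preceq L'$, necessity is Theorem 3.9 a). Suppose $L\preceq L'$. If $m<k$, the right side is contained in $[1,b2^m]BC$, so Theorem 3.9 b) gives $b2^m\ge a2^k$. If $m\ge k$, apply Theorem 3.9 a) to $[+,\times]$ with no queries. It shows that $[1,a]EX$ is not contained in the right side when $b<a$. ■

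## 5 Languages with Set Quantifiers

Tameness cannot be weakened to decidability in Theorem 3.1. Büchi arithmetic $[+,V_2]$ is a decidable first order language. It can quantify over finite subsets of $POW_2$ by means of binary expansions [BHMV94]. The monadic second order language $[Succ,<]^2$ can quantify over finite subsets of $\mathbb N$. In both languages, quantity can replace quality.

**Theorem 5.1** Let $(L',A)$ be $([+,V_2],POW_2)$ or $([Succ,<]^2,\mathbb N)$. For every computable $P\subseteq A$,
$$Q\mathcal I([P])\langle*\rangle\subseteq Q\mathcal I(L').$$
This applies, for example, to $P=\{2^{n^2}:n\in\mathbb N\}$, which is definable in neither language.

**Proof:** For the target $f$ and $t\ge1$, let $Y_t$ be the set of $y$ such that $f^t(x)=y$ for infinitely many $x\in A$. Alongside its other work, the learner asks for each $t$ whether $Y_t$ is infinite.

Suppose some answer is yes. A pair of finite sets $X,X'\subseteq A\cap f^{-t}(Y_t)$ codes the relation
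$$\{(f^t(x),f^t(x')):\ x\in X,\ x'\text{ is the least element of }X'\text{ above }x\}.$$
Every finite binary relation on $Y_t$ has such a code. The set $Y_t$ has order type $\omega$, and quantification over its finite relations defines addition and multiplication on it by recursion. So the teacher can decide $K$. The learner switches permanently to the strategy that learns all of **COMP**.

Now suppose every $Y_t$ is finite. It suffices to compute the answer to each query $\theta$ in $[P]$ in the limit, using the teacher. A machine that asks finitely many queries can then be simulated as in Theorem 3.10.

Write $\theta$ in relational form, with the graph of $f$ and with singleton predicates for the constants. Let $q$ be its quantifier rank, and put $\rho=7^q$. Use queries to list $Y=Y_1\cup\dots\cup Y_\rho$.

Delete the edges $x\to f(x)$ with $f(x)\in Y$, and record them by unary predicates for $\{y\}$ and $f^{-1}(y)$, where $y\in Y$. The query can be rewritten for this structure without changing its rank. By Gaifman's theorem [Gai82], it is effectively equivalent to a boolean combination of sentences of the following form, with $\rho'\le\rho$: there are $x_1,\dots,x_u$, at pairwise distances greater than $2\rho'$, each of which satisfies a given formula relativized to its ball of radius $\rho'$.

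A ball of radius $\rho$ about $x$ contains only finitely many elements of $A$. Indeed, each element of the ball is one of $x,f(x),\dots,f^\rho(x)$, or is sent by some $f^t$ with $1\le t\le\rho$ to one of these points that lies outside $Y$.

The learner can therefore list these elements of $A$ by queries and compute which of them are in $P$. Replacing $P$ by the resulting finite set, it can ask the teacher whether given numbers $x_1,\dots,x_u$ are witnesses. A search for witnesses finds the truth value of each local sentence in the limit, and hence that of $\theta$. ■

## 6 Open Problems

- *Finite VC dimension alone.* Does Theorem 3.1 hold for every language $L'$ that satisfies (T1) and (T2)? The languages of Section 5 fail (T2) or are not first order.
- *Bounded queries in Büchi arithmetic.* The simulation in Theorem 5.1 asks infinitely many queries. Does Theorem 3.1 hold for $L'=[+,V_2]$ when $m\in\mathbb N$?
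- *Learning sets.* Our separating concepts consist of unbounded functions. Which relation between languages replaces $\preceq$ when only $\{0,1\}$-valued functions are learned?
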